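# Minimax Regret of Collaborative Linear Bandits with Scalar Gossip over Time-Varying Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ agents that play a common action in a $d$-dimensional linear bandit and are judged by the average of their reward parameters. In a communication round they earn nothing, and each receives a weighted average of real numbers sent by its neighbors. The weight matrix may change in every round, in response to the messages, but always has spectral gap at least $\gamma\le 1/2$. For $d\ge3$ and $T\ge N\ge d^3$, we prove that the minimax regret over convex action sets is
$$\Theta\Big(d\sqrt{T/N}+\frac d\gamma\log\Big(1+\frac{\gamma\sqrt N}{d}\Big)\Big),$$
with universal constants. The lower bound covers all algorithms, including nonlinear and randomized ones with exact real arithmetic. It rests on a construction of weight matrices under which all but an $O(\gamma)$ fraction of the agents receive exactly their own message.

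## I. Introduction

In a stochastic linear bandit, a learner repeatedly chooses a vector and receives a noisy linear function of it. Moradipari, Ghavamzadeh and Alizadeh [1] introduced a collaborative version. Each of $N$ agents has its own reward parameter, a randomly selected agent chooses the action for the whole network, and the objective is the average reward. Since the action is common, the agents can run consensus on a single scalar. Each consensus step costs a round of reward.

For a fixed weight matrix with small spectral gap $\gamma$, [1] states a regret bound of order $d\sqrt{T/(N\gamma)}$ up to logarithms. It gives no lower bound, and it proposes time-varying graphs as an extension. Such graphs are natural in its application to social networks, where whom an agent listens to can depend on the opinions being expressed.

Learning $d$ coordinates one at a time takes about $d/\gamma$ consensus steps. One might hope to reduce this to $d+1/\gamma$ by overlapping the runs, or to $1/\gamma$ by packing many coordinates into one real number. One might also bypass the graph by encoding data in the public actions.

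We determine how much these ideas can achieve. Every algorithm pays a network cost of order
$$\Phi=\frac d\gamma\log\Big(1+\frac{\gamma\sqrt N}{d}\Big).$$
This cost has order $(d/\gamma)\log N$ when $d/\gamma\le N^{0.49}$, and it saturates at order $\sqrt N$ when $d/\gamma\ge\sqrt N$. We give an algorithm that attains it. The lower bound also shows that, over a wide range of parameters, coordinate-by-coordinate gossip is an optimal way to average vectors in this model.

### A. Related work

**Linear Bandits.** LinUCB has regret $\tilde O(d\sqrt T)$ [4], and $\Omega(d\sqrt T)$ is necessary [5]. Our exploration rule uses the gap-reweighted designs of [6], with an epoch analysis in the manner of [7].

**Multi-agent Bandits.** The algorithm of [1] uses the accelerated consensus of [8] after every action. Its constrained extensions [2], [3] keep the graph fixed and repeat the last action while communicating. We follow the model as described in [1], where communication earns no reward. Lower bounds are known for distributed adversarial bandits on fixed graphs [9] and for the number of bits exchanged with a server [10]. Signaling through actions is an established device [11].

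**Time-varying Networks.** Kovalev et al. [12] show that the factor $1/\gamma$ cannot be accelerated in decentralized optimization, and [13] extends this to slowly varying graphs. These results assume that iterates stay in a linear span, and they allow a whole vector per round. The averaging bound of [14] allows smooth nonlinear updates of one scalar state.

The closest results are the product lower bounds for token dissemination in [15], [16]. They use the same message-dependent adversary as we do, and we borrow their idea of connecting nodes by edges that teach them nothing. Their product bounds apply to algorithms that forward tokens without combining them. We place no restriction on local computation, but agents observe only weighted sums. Our entropy argument uses the rectangle property of communication protocols, as in distributed estimation [17].

**Notation.** We write $\|x\|_A^2=x^\top Ax$. A bar denotes an average over agents, and $\mathrm{Ent}$ denotes differential entropy. Logarithms are natural. The letters $c,C$ denote positive universal constants that may change from line to line.

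## II. Problem Setting

**Local and Global Bandit Problems.** The action set $\mathcal D\subset\mathbb R^d$ is compact and convex. Agent $i$ has an unknown parameter $\theta^i$, and $\mu=\frac1N\sum_i\theta^i$. Each of the $T$ rounds is an action round or a communication round. Its type is decided by the public history, which consists of a shared random seed, the agents selected so far, and their actions.

In an action round, the coordinator selects a uniformly random agent, who chooses $x_t\in\mathcal D$. Every agent $i$ sees $x_t$ and its own reward $r_t^i=\langle x_t,\theta^i\rangle+\xi_t^i$. In a communication round we set $x_t=0$. With $x_\star\in\arg\max_{x\in\mathcal D}\langle x,\mu\rangle$, the regret is
$$R(T)=\sum_{t=1}^T\langle x_\star-x_t,\mu\rangle .$$

**Network Structure.** For $0<\gamma\le1/2$, let $\mathcal W_\gamma$ be the set of symmetric stochastic $N\times N$ matrices with $|\lambda_2|\le1-\gamma$. In a communication round:

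1. Each agent $i$ chooses a message $m_i\in\mathbb R$.
2. The network chooses $W\in\mathcal W_\gamma$, possibly at random and depending on $m$ and the past.
3. Agent $i$ observes $(Wm)_i$, and nothing else.

The weighted sum is all that the consensus step of [1] uses. Agents know $N,T,\gamma,\mathcal D$ and their own indices. Their messages and actions may be arbitrary measurable, randomized functions of what they have seen.

**Assumption 1.** Given the past and $x_t$, the variables $\xi_t^1,\dots,\xi_t^N$ are independent, centered and $1$-sub-Gaussian.

**Assumption 2.** $\|\theta^i\|\le1$ for all $i$, and $\|x\|\le1$ for all $x\in\mathcal D$.

We state independence explicitly because identical noise at all agents would not average out.

## III. Algorithm Description

If $\mathcal D$ is a single point, there is nothing to learn. Otherwise we restrict to its span, so that $\mathcal D$ spans $\mathbb R^d$. This is harmless because our upper bound increases with $d$. The algorithm runs in episodes $s=0,1,\dots$, with
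$$n_s=2^s,\qquad \beta_s=d\big(1+\sqrt{n_s/N}\big),\qquad \rho_s=\beta_s/n_s .$$

**Exploration-exploitation Phase.** The agents play a list of actions computed from a common estimate of $\mu$.

**Lemma III.1.** *Let $g:\mathcal D\to[0,\infty)$ be continuous, and let $n,\rho>0$. There is a list of actions whose Gram matrix $\Sigma$ satisfies*
$$\|x\|^2_{\Sigma^{-1}}\le\frac{9d}{n}\Big(1+\frac{g(x)}\rho\Big)\qquad\text{for all }x\in\mathcal D.$$
*After at most $4d$ entries are deleted, at most $n$ remain, and their $g$-values sum to at most $n\rho$.*

*Proof.* Put $\tilde x=x/\sqrt{1+g(x)/\rho}$. The Kiefer–Wolfowitz theorem [5, Ch. 21] gives a finitely supported distribution $\pi$ such that $V=\sum\pi(x)\tilde x\tilde x^\top$ satisfies $\|\tilde x\|_{V^{-1}}^2\le d$, with equality on the support. Spectral sparsification [18] gives nonnegative weights $w$ on at most $4d$ support points with
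$$V\preceq\sum w(x)\tilde x\tilde x^\top\preceq9V.$$
Taking the trace against $V^{-1}$ gives $\sum w(x)\le9$.

List $x$ with multiplicity $\lceil nw(x)/(9(1+g(x)/\rho))\rceil$. Then $\Sigma\succeq nV/9$, which gives the first claim. Deleting one copy of each listed point gives the second. ∎

A selected agent can *publish* a vector while playing almost the prescribed action $x$. It plays $x+\epsilon(x'-x)$, where $x'\ne x$ is an agreed point of $\mathcal D$ and $\epsilon\in(0,1/T)$ encodes the vector through a Borel injection. This adds at most $2$ to the total regret. Remark IV.2 gives a variant without this device.

**Communication Phase.** Each agent subtracts an offset from its local estimate, as in dynamic average consensus [19]. The offsets sum to zero. They are updated so that a randomly selected agent represents the network increasingly well.

> **Algorithm 1.** Set $\hat\mu_0=0$, $Q_{-1}=0$ and all offsets $o^i=0$. In episode $s$:
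>
> 1. Let $g_s(x)=\max_{y\in\mathcal D}\langle y-x,\hat\mu_s\rangle$. Play the list of Lemma III.1 for $(g_s,n_s,\rho_s)$, with Gram matrix $\Sigma_s$. Set $Q_s=\Sigma_s^{-1}+Q_{s-1}/4$.
> 2. Agent $i$ computes its least-squares estimate $\hat\theta_s^i$ from this list alone and sets $z_s^i=\hat\theta_s^i-o^i$.
> 3. Play a zero of $g_s$ for $n_s$ rounds. Each selected agent $i$ publishes $z_s^i$. Let $\hat\mu_{s+1}$ be the mean of these $n_s$ reports.
> 4. If $n_s\ge10N$, every agent that published in step 3 replaces its vector by the mean over the distinct publishers. Otherwise, if $n_s\ge(d/\gamma)^2$, apply $\lceil5/\gamma\rceil$ gossip rounds to each coordinate of $z_s$ in an orthonormal eigenbasis of $Q_s$.
> 5. If step 4 was carried out, with result $\tilde z_s$, set $o^i=\hat\theta_s^i-\tilde z_s^i$.

Step 4 is carried out exactly when $s\ge s_0$, where $s_0$ is the first episode with $n_s\ge\min\{10N,(d/\gamma)^2\}$. Let $\mathcal L_s$ be the linear map it realizes. For $v\in(\mathbb R^d)^N$, define the spread
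$$\mathrm{sp}_A(v)=\frac1N\sum_i\|v^i-\bar v\|_A^2.$$

**Lemma III.2.** *The map $\mathcal L_s$ preserves averages. If $v$ is determined before step 3 and $A\in\{I,Q_s^{-1}\}$, then $\mathbb E\,\mathrm{sp}_A(\mathcal L_sv)\le e^{-9}\,\mathbb E\,\mathrm{sp}_A(v)$.*

*Proof.* Gossip preserves the average of each coordinate and multiplies its spread by at most $e^{-10}$, whichever matrices are used. Both choices of $A$ are diagonal in the chosen basis.

Averaging over a set of $k$ publishers is an orthogonal projection of $\mathbb R^N$ that fixes $\mathbf 1$ and has rank $N-k+1$. By symmetry, its expectation acts on $\mathbf 1^\perp$ as the scalar
$$\frac{\mathbb E(N-k)}{N-1}=(1-1/N)^{n_s-1}\le e^{-9}.\qquad∎$$

## IV. Regret Analysis

**Theorem IV.1 (lower bound).** *Let $T\ge N\ge d\ge3$. There is a compact convex action set such that, for every algorithm, some instance satisfying Assumptions 1 and 2 and some network give*
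$$\mathbb E R(T)\ge c\big(d\sqrt{T/N}+\Phi\big).$$

**Theorem IV.2 (upper bound).** *Let Assumptions 1 and 2 hold, and let $T\ge N\ge2$. For every compact convex action set and every network, Algorithm 1 satisfies*
$$\mathbb ER(T)\le C\big(d\sqrt{T/N}+\Phi+d\log N\big).$$

Since $\log(1+x)/x$ is decreasing,
$$(\log2)\min\{\sqrt N,d/\gamma\}\le\Phi\le\sqrt N,\qquad \Phi\ge d\log(1+\sqrt N/d).\tag{1}$$
For $N\ge d^3$ this gives $\Phi\ge\frac d6\log N$, so the theorems match up to constants. For $d\le N<d^3$ they differ by at most a factor $C\log N$.

**Remark IV.1.** On a fixed matrix, step 4 can use a Chebyshev polynomial of degree $O(1/\sqrt\gamma)$ [8], with threshold $d^2/\gamma$. Theorem IV.2 then holds, by the same proof, with $\sqrt\gamma$ in place of $\gamma$. For $d=3$, $T=N$ and $\gamma=N^{-1/3}$, the regret is therefore $O(N^{1/6}\log N)$ on fixed networks and $\Theta(N^{1/3}\log N)$ on time-varying ones. In particular, the rate stated in [1] does not extend to time-varying networks.

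**Remark IV.2.** When $d/\gamma\le\sqrt N$, a variant of the algorithm of [1] matches Theorem IV.1 up to logarithms, without publishing or convexity. Let $V=I/N+\sum x_tx_t^\top$, summed over completed episodes. Following [20], repeat the selected agent's optimistic action $x$ for $\lceil\|x\|_{V^{-1}}^{-2}\rceil$ rounds. Then gossip the episode's total reward for $\lceil C\log(NT)/\gamma\rceil$ rounds.

Each completed episode doubles $\det V$, so there are at most $E=1+d\log_2(1+NT)$ episodes. With probability $1-O(1/T)$, all consensus errors are at most $(NT)^{-2}$, and [4, Thm. 2] gives the confidence radius $r=C\sqrt{d\log(NT)/N}$. An episode with $n$ plays has $(n-1)\|x\|^2_{V^{-1}}\le1$, so its actions cost at most $2+2r\sqrt n$. Since $\sum\sqrt n\le\sqrt{ET}$, the expected regret is
$$O\big(d\sqrt{T/N}\log(NT)+(d/\gamma)\log^2(NT)\big).$$

The idea behind the lower bound is that a spectral gap forces values to mix, but does not force most agents to notice. An agent placed suitably between a higher and a lower neighbor receives its own message. We place all agents in this way except for about $\gamma N$ *hubs*. We then tune the weights among the hubs so that the changes they observe depend on only $O(1)$ bits per hub and on the two extreme messages. A round thus reveals $O(\gamma N)$ bits, whereas reducing the error in $\mu$ by a constant factor takes order $Nd$ bits.

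### A. Proof of Theorem IV.1

**Step 1: rounding by changing weights.** For a vector $m$ indexed by a set $H$ of size $h$, let $\delta(m)=h^{-2}\sum_{i,j\in H}|m_i-m_j|$.

**Lemma IV.3.** *Suppose $0\le m_i-\tilde m_i\le u$ on $H$ and $\delta(m)\ge12u$. There are symmetric weights $w_{ij}\in[2/3,4/3]$ such that*
$$\frac1h\sum_jw_{ij}(m_i-m_j)=\tilde m_i-\frac1h\sum_j\tilde m_j\qquad\text{for all }i\in H.$$

*Proof.* Let $e$ be $\tilde m-m$ minus its mean, so that $|e_i|\le u$ and $\sum e_i=0$. It suffices to find an antisymmetric $f$ with
$$|f_{ij}|\le|m_i-m_j|/3,\qquad \sum_jf_{ij}=he_i.$$
We then take $w_{ij}=1+f_{ij}/(m_i-m_j)$, or $w_{ij}=1$ if $m_i=m_j$.

By the max-flow min-cut theorem, such an $f$ exists if every nontrivial partition $H=H_1\cup H_2$ satisfies
$$h\Big|\sum_{i\in H_1}e_i\Big|\le\tfrac13|H_1||H_2|X,$$
where $X$ is the average of $|m_i-m_j|$ over $H_1\times H_2$. By the triangle inequality, the average distance within either part is at most $2X$. Hence $X\ge\delta(m)/2\ge6u$. The right side is therefore at least $uh\min\{|H_1|,|H_2|\}$, which bounds the left side. ∎

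**Step 2: the network's reply.** Put $\gamma'=\max\{\gamma,(\log N)^2/N\}$. Given $m$, order the agents by message, breaking ties by index. Define the hub set $H$ as follows.

- If $\gamma'>10^{-3}$, all agents are hubs. Put $K=1$ and $\kappa=3/4$.
- Otherwise put $k=\lfloor1/(120\gamma')\rfloor\ge8$, $n=\lceil N/(2k)\rceil$, $K=\lceil20\log N\rceil$ and $\kappa=1/4$. The hubs are a fresh uniform sample of $8n$ distinct agents, together with the $K$ highest and the $K$ lowest agents.

In the second case, $N\ge1000$ and $K\le60\gamma'N\le n\le121\gamma'N$. Also $8n\le N$ and $8n\le h\le10n$. In both cases $h\le C\gamma'N$.

If all messages are equal, the reply is $y=m$, and we put $\ell=0$ and $q=0$. Otherwise, define
$$u_\ell=2^{-\ell}(m_{\max}-m_{\min}),\qquad q_i^\ell=\lfloor(m_i-m_{\min})/u_\ell\rfloor\quad(i\in H).$$
Take the least $\ell\ge0$ with $\delta(q^\ell)\ge13$, and write $u=u_\ell$ and $q=q^\ell$. Such an $\ell$ exists because $H$ contains both extreme agents, and $\ell\ge1$. The reply is
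$$y_i=m_i\quad(i\notin H),\qquad y_i=m_i-\kappa u\Big(q_i-\frac1h\sum_{j\in H}q_j\Big)\quad(i\in H).\tag{2}$$

Call the highest, the $K$-th highest, the lowest and the $K$-th lowest agents *marked*. The *record* of the round consists of the marked agents, the sets of the $K$ highest and the $K$ lowest agents, and $(\ell,q)$.

Minimality of $\ell$ gives $\delta(q)\le2\delta(q^{\ell-1})+1<27$. It also gives $2^\ell/h^2\le\delta(q^{\ell-1})<13$. So $q$ is within $\ell_1$-distance $27h$ of a constant vector with integer value in $[0,13h^2]$. There are at most $2^h\binom{28h}{h}$ integer vectors in such a ball, and at most $N^{2K+4}$ choices of the recorded agents. Thus, for each sample, the number of possible records is at most $e^b$, where
$$b=C\gamma'N.\tag{3}$$

**Lemma IV.4.** *For every $m\in\mathbb R^N$, with probability at least $1-8N^{-5}$ over the sample, there is $W\in\mathcal W_\gamma$ with $Wm=y$.*

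*Proof.* Assume that $m$ is not constant. On $H$ we have $\delta(m)\ge u(\delta(q)-1)\ge12u$. Apply Lemma IV.3 with $\tilde m=m_{\min}+uq$, and give each pair of hubs the edge weight $\kappa w_{ij}/h$. The Laplacian $L$ of this graph satisfies $(I-L)m=y$.

In the first case, all weights lie in $[1/(2N),1/N]$. So $W=I-L$ is stochastic, with eigenvalues in $[0,1/2]$ on $\mathbf 1^\perp$, as required.

In the second case, call the sample *good* if, for every $1\le r\le n$, the $(r-1)k+1$ highest agents include at least $r$ hubs, and so do the $(r-1)k+1$ lowest. This is automatic for $r\le K$. For $r>K$, the number of sampled agents in either set has mean at least $4(r-1)\ge2r$. The Chernoff bound for sampling without replacement shows that the sample fails to be good with probability at most
$$2\sum_{r>K}e^{-r/4}\le8N^{-5}.$$

Suppose the sample is good. Let $H^+$ and $H^-$ be the $n$ highest and the $n$ lowest hubs. A non-hub $v$ among the $\lceil N/2\rceil$ highest agents has rank in $((r-1)k,rk]$ for some $r\le n$. It lies below the $r$-th highest hub $i$. It lies above all of $H^-$, because $(n-1)k+1\le\lceil N/2\rceil$. Assign to $v$ the $n$ pairs $(i,j)$ with $j\in H^-$. Treat the remaining non-hubs symmetrically. Each pair in $H^+\times H^-$ is assigned to at most $2k$ agents.

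Put $\nu=2\gamma'/n$. For each non-hub $v$ and each of its pairs $(i,j)$, write $m_v=\alpha m_i+(1-\alpha)m_j$ with $\alpha\in[0,1]$, and make three changes:

- add weight $\nu\alpha$ to the edge $vi$;
- add weight $\nu(1-\alpha)$ to the edge $vj$;
- subtract weight $\nu\alpha(1-\alpha)$ from the edge $ij$.

These changes leave $Lm$ unchanged. The two contributions at $v$ cancel. At $i$ we have $\nu\alpha(m_i-m_v)=\nu\alpha(1-\alpha)(m_i-m_j)$, and similarly at $j$.

Each hub edge loses at most $2k\nu/4\le1/(120n)\le1/(12h)$, so its weight remains in $[1/(12h),1/(3h)]$. Each non-hub has weighted degree $2\gamma'$. Each hub has total weight at most $2kn\nu\le1/30$ to non-hubs. All degrees are thus at most $1/2$, so $W=I-L$ is stochastic and positive semidefinite.

It remains to bound the gap. Let $f\in\mathbb R^N$ have zero sum on $H$. Write $f^\top Lf=E_0+E_1$, where $E_0$ comes from the edges between hubs. Then $E_0\ge\frac1{12}\sum_Hf_i^2$. Summing $f_v^2\le2(f_v-f_i)^2+2f_i^2$ over the other edges, with their weights, gives
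$$\gamma'\sum_{v\notin H}f_v^2\le E_1+\frac1{30}\sum_Hf_i^2.$$
Since $\frac1{30}+\gamma'\le\frac1{12}$, we obtain $\gamma'\|f\|^2\le f^\top Lf$. Any $f\perp\mathbf 1$ can be shifted by a constant to have zero sum on $H$. The shift preserves $f^\top Lf$ and does not decrease $\|f\|$. Hence $|\lambda_2(W)|\le1-\gamma'$. ∎

Our network uses this $W$ whenever the construction succeeds, and $\mathbf 1\mathbf 1^\top/N$ otherwise. In the *ideal process*, the agents always receive (2). Over at most $N/8$ rounds, the two processes agree except with probability $N^{-4}$.

**Step 3: the remaining uncertainty.** Let $U_1,\dots,U_N$ be independent and uniform on $[-1,1]^p$, and let $S=\sum_iU_i$. Suppose $\theta^i$ is a function of $U_i$ and the noise is independent standard Gaussian. We may even reveal $U_i$ to agent $i$.

**Lemma IV.5.** *Run any algorithm in the ideal process for $t\le N/8$ rounds, of which $M$ are communication rounds. There is a $\sigma$-algebra $\mathcal G$ that determines everything known to the selected agents and satisfies*
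$$\mathrm{Ent}(S\mid\mathcal G)\ge\frac p2\log N-\frac{2b\,\mathbb EM}{N}.$$

*Proof.* Draw in advance all seeds, noise variables, selections and samples, and call them $\omega$. They are independent of $U$. Fix $\omega$.

Let $\sigma$ list the round types and records. Let $B=B(\sigma)$ be the set of agents that are ever selected or marked, so that $|B|\le4t\le N/2$. Let $\mathcal G$ be generated by $(\omega,\sigma,U_B)$.

Given a candidate $\sigma$ and a value of $U_B$, we can simulate the agents in $B$ round by round. Indeed, every action is chosen by an agent in $B$. By (2), every difference $y_i-m_i$ is determined by the record and the messages of two agents in $B$. We can then simulate any other agent $i$ using only the additional value $U_i$.

By induction on the rounds, $\sigma$ is the true list exactly when the simulation satisfies the following conditions:

- The round types agree with the public history.
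- Each message lies between those of the recorded extreme agents, and on the recorded side of the $K$-th highest and the $K$-th lowest, with ties broken by index.
- The record has $\ell=0$ exactly when the extreme messages are equal. Otherwise, each hub's message lies in its recorded rounding interval.

Minimality of $\ell$ is a property of the record itself, because $q^\ell$ determines all coarser roundings. Each condition above concerns $U_B$ and at most one other $U_i$. Given $\mathcal G$, the variables $U_i$ with $i\notin B$ are therefore independent and uniform on sets $A_i\subset[-1,1]^p$.

Let $P=\prod_{i\notin B}2^{-p}\,\mathrm{vol}(A_i)$. For a consistent pair $(\sigma,U_B)$, this is the probability of $\sigma$ given $U_B$. There are $2^t$ patterns of round types, and each has at most $e^{bM}$ sequences of records. Hence
$$\mathbb E\big[2^{-t}e^{-bM}/P\big]\le\sum_\sigma2^{-t}e^{-bM(\sigma)}\le1.$$
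Jensen's inequality gives $\mathbb E\log(1/P)\le t\log2+b\,\mathbb EM$.

The entropy power inequality [21] states that $\exp(2\,\mathrm{Ent}/p)$ is superadditive for sums of independent vectors in $\mathbb R^p$. Together with the AM–GM inequality, it shows that the conditional law of $S$ has entropy at least
$$\frac p2\log\sum_{i\notin B}\mathrm{vol}(A_i)^{2/p}\ge\frac p2\log(2N)-\frac2N\log\frac1P .$$
Take expectations and use $2t/N\le p/2$. ∎

**Step 4: the network cost.** Let $p=d-1$ and $t=\lfloor N/8\rfloor$, and take
$$\mathcal D=\Big\{\tfrac1{\sqrt2}(1,w):\|w\|\le1\Big\},\qquad\theta^i=\tfrac1{\sqrt2}\big(1,U_i/\sqrt p\big).$$
Write $x_\tau=(1,w_\tau)/\sqrt2$ in action rounds, and put $w_\tau=0$ in communication rounds. Every round has regret in $[0,1]$, and
$$R(T)\ge R(t)=\frac M2+\frac1{2N\sqrt p}\sum_{\tau\le t}\big(\|S\|-\langle w_\tau,S\rangle\big).\tag{4}$$

Work in the ideal process and fix $\tau$. Define $\varphi$ by
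$$\mathbb E[\|S\|-\langle w_\tau,S\rangle]=\varphi\sqrt{Np}.$$
Apply a $\mathcal G$-measurable rotation that puts $w_\tau$ on the first axis, and write the rotated $S$ as $(S_1,S')$. Then $\|S\|-\langle w_\tau,S\rangle\ge\|S'\|^2/(2\|S\|)$. Since $\mathbb E\|S\|\le\sqrt{Np}$, Cauchy–Schwarz gives $(\mathbb E\|S'\|)^2\le2\varphi Np$.

Comparison with a Laplace density shows that $\mathrm{Ent}(Y)\le j\log(2e\,\mathbb E\|Y\|/\sqrt j)$ for every random vector $Y$ in $\mathbb R^j$. Thus
$$\mathrm{Ent}(S\mid\mathcal G)\le\log\big(2e\sqrt{Np}\big)+(p-1)\log\big(4e\sqrt{\varphi N}\big).$$
Lemma IV.5, (3) and $p-1\ge d/3$ now give $\varphi\ge c\exp(-C\gamma'\,\mathbb EM/d)$. For $N\ge8$, (4) yields
$$\mathbb ER(t)\ge\tfrac12\mathbb EM+c\sqrt N\exp(-C\gamma'\,\mathbb EM/d).\tag{5}$$

Put $x=\gamma'\sqrt N/d$ and $\Phi'=\sqrt N\log(1+x)/x$. If $C\gamma'\,\mathbb EM/d\ge\frac12\log(1+x)$, the first term of (5) is at least $c\Phi'$. Otherwise the second term is at least $c\sqrt{N/(1+x)}\ge c\Phi'$, because $\log(1+x)\le x/\sqrt{1+x}$.

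If $\gamma'=\gamma$, then $\Phi'=\Phi$. If not, then $x\le(\log N)^2/\sqrt N\le3$, so $\Phi'\ge c\sqrt N\ge c\Phi$.

Passing to the actual network changes $\mathbb ER(t)$ by at most $N^{-3}$, while $\Phi\ge1$ by (1). So for $N$ above a universal constant $N_0$, some fixed value of $U$ gives regret at least $c\Phi$.

**Step 5: the statistical cost.** Now let $\mathcal D$ be the unit ball, let all parameters be equal, let the noise be standard Gaussian, and let $W=\mathbf 1\mathbf 1^\top/N$. The average reward is a sufficient statistic. A single learner with noise variance $1/N$ can therefore simulate the network, playing $0$ in communication rounds.

For unit noise and $d\le2T$, every policy on the unit ball has regret at least $d\sqrt T/(16\sqrt3)$ for some parameter of squared norm $d^2/(48T)$ [5, Thm. 24.2]. Scaling by $N^{-1/2}$ gives an admissible instance with regret at least $cd\sqrt{T/N}$.

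For $N\le N_0$, this is also at least $c\Phi$, by (1). Choosing the action set with the larger lower bound proves Theorem IV.1. ∎

The construction also applies to averaging alone.

**Corollary IV.6.** *Let $N\ge256$ and $0<\epsilon\le N^{-2}$, and let each agent hold a vector in $[-1,1]^d$. Suppose that after $M$ communication rounds each agent outputs the average to within $\epsilon$ in every coordinate, with probability at least $2/3$, for all inputs and networks. Then*
$$M\ge c\min\Big\{N,\ \frac d{\gamma'}\log\frac1\epsilon\Big\}.$$

*Proof.* We may assume $M+1\le N/8$. Apply Lemma IV.5 with $p=d$, adding one final round in which an agent is selected. That agent's output is $\mathcal G$-measurable, and in the ideal process it is correct with probability at least $1/2$. Conditioning on correctness gives
$$\mathrm{Ent}(S\mid\mathcal G)\le\log2+d\log(2N)+\tfrac d2\log\epsilon.$$
Hence $2bM/N\ge\frac d2\log\frac1{16\epsilon N}\ge\frac d8\log\frac1\epsilon$, and (3) finishes the proof. ∎

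Plain gossip on each coordinate takes $O((d/\gamma)\log(1/\epsilon))$ rounds. It is thus optimal up to constants whenever $\gamma\ge(\log N)^2/N$ and this count is at most $N$. A deterministic algorithm that succeeds on every fixed sequence of matrices also succeeds against our network. For such algorithms, the corollary needs no adaptivity.

### B. Proof of Theorem IV.2

For the analysis, we let the episodes continue beyond the horizon.

**Estimation error.** Let $\zeta_s^i=\hat\theta_s^i-\theta^i$. The list is fixed at the start of the episode, so Assumption 1 gives
$$\mathbb E\|\zeta_s^i\|_{\Sigma_s}^2\le d,\qquad\mathbb E\|\bar\zeta_s\|_{\Sigma_s}^2\le d/N.$$
Write $z_s=u_s+v_s$, where $u_s=\theta$ and $v_s=\zeta_s$ for $s\le s_0$, and
$$u_{s+1}=\mathcal L_su_s,\qquad v_{s+1}=\mathcal L_sv_s+\zeta_{s+1}-\zeta_s\qquad(s\ge s_0).$$
By Lemma III.2, $\bar u_s=\mu$, $\bar v_s=\bar\zeta_s$ and $\mathbb E\,\mathrm{sp}_I(u_s)\le e^{-9(s-s_0)_+}$.

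Put $a_s=\mathbb E\,\mathrm{sp}_{Q_s^{-1}}(v_s)$. We have $Q_s^{-1}\preceq\Sigma_s$ and $Q_{s+1}^{-1}\preceq4Q_s^{-1}$. So $a_s\le d$ for $s\le s_0$, and afterwards
$$a_{s+1}\le3(4e^{-9}a_s+d+4d).$$
Hence $a_s\le16d$ for all $s$.

The reports form a uniform sample, with replacement, that is independent of $(u_s,v_s,Q_s)$. Therefore $\hat\mu_{s+1}-\mu=e_s+f_s$, where
$$\mathbb E\|e_s\|^2\le\frac{e^{-9(s-s_0)_+}}{n_s},\qquad\mathbb E\|f_s\|^2_{Q_s^{-1}}\le\frac dN+\frac{16d}{n_s}\le\frac{16\beta_s^2}{dn_s}.\tag{6}$$

**Accuracy of the gaps.** Let $\Delta(x)=\langle x_\star-x,\mu\rangle$ and
$$\eta_s=\max_{x\in\mathcal D}\big(|\langle x,\hat\mu_s-\mu\rangle|-\Delta(x)/2\big)\ge0.$$
The maxima of $\langle\cdot,\hat\mu_s\rangle$ and $\langle\cdot,\mu\rangle$ over $\mathcal D$ differ by at most $\eta_s$. Consequently,
$$|g_s(x)-\Delta(x)|\le\Delta(x)/2+2\eta_s.\tag{7}$$

We have $Q_s=\sum_{j\le s}4^{j-s}\Sigma_j^{-1}$ and $\beta_s/\beta_j\le2^{(s-j)/2}$. Young's inequality, Lemma III.1 and (7) give
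$$\begin{aligned}|\langle x,f_s\rangle|&\le\frac{75d}{\beta_s}\|f_s\|_{Q_s^{-1}}^2+\frac{\beta_s}{300d}\|x\|_{Q_s}^2\\&\le\frac{75d}{\beta_s}\|f_s\|_{Q_s^{-1}}^2+0.03\sum_{j\le s}2^{-3(s-j)/2}\big(\rho_j+2\eta_j+\tfrac32\Delta(x)\big).\end{aligned}$$
The total coefficient of $\Delta(x)$ is less than $1/2$. With $X_s=n_s\mathbb E\eta_s$, (6) therefore yields
$$X_{s+1}\le2\sqrt{n_s}\,e^{-4(s-s_0)_+}+2400\beta_s+0.06\sum_{j\le s}2^{-(s-j)/2}(\beta_j+2X_j).$$

Only episodes $s\le J=\lceil\log_2T\rceil$ start within the horizon. Sum the last inequality over $s<J$. Since $X_0\le1$ and $0.12/(1-2^{-1/2})<1/2$, we obtain
$$\sum_{s\le J}X_s\le C\Big(\sqrt{n_{s_0}}+\sum_{s\le J}\beta_s\Big).\tag{8}$$

**Total regret.** By (7), $\Delta\le2g_s+4\eta_s$. Lemma III.1 then bounds the regret of the action rounds of episode $s$ by $8d+2\beta_s+8n_s\eta_s$, apart from the cost of publishing. By (1), $\sqrt{n_{s_0}}\le C\Phi$. Also,
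$$\sum_{s\le J}\beta_s\le C\big(d\log T+d\sqrt{T/N}\big)\le C\big(d\log N+d\sqrt{T/N}\big).$$
Together with (8), these estimates give the claimed bound for the action rounds.

Gossip occurs only in episodes with $(d/\gamma)^2\le n_s<10N$. Put $x=\gamma\sqrt N/d$. There are no such episodes unless $10x^2>1$, and then there are at most $\log_2(20x^2)\le C\log(1+x)$. Each costs at most $d\lceil5/\gamma\rceil$, so communication costs at most $C\Phi$ in total. ∎

## V. Conclusion

For $d\ge3$ and $T\ge N\ge d^3$, we determined the minimax regret of collaborative linear bandits with scalar gossip over time-varying networks, up to universal constants. The network cost is added to the centralized rate. Within that cost, the dimension and the inverse spectral gap multiply, and no encoding of the messages avoids the product.

The lower bound uses two features of the model: agents observe only weighted sums, and the weights may respond to the messages. We do not know whether randomized algorithms can do better against a sequence of matrices fixed in advance. The exact regret for horizons $T\ll N$ also remains open.

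## References

[1] A. Moradipari, M. Ghavamzadeh, and M. Alizadeh, "Collaborative multi-agent stochastic linear bandits," arXiv:2205.06331, 2022.

[2] A. Afsharrad, P. Oftadeh, A. Moradipari, and S. Lall, "Cooperative multi-agent constrained stochastic linear bandits," arXiv:2410.17382, 2024.

[3] A. Afsharrad, A. Moradipari, and S. Lall, "Multi-agent stage-wise conservative linear bandits," arXiv:2510.00602, 2025.

[4] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári, "Improved algorithms for linear stochastic bandits," NeurIPS, 2011.

[5] T. Lattimore and C. Szepesvári, *Bandit Algorithms*. Cambridge University Press, 2020.

[6] Y. Zhu, D. J. Foster, J. Langford, and P. Mineiro, "Contextual bandits with large action spaces: Made practical," ICML, 2022.

[7] D. Simchi-Levi and Y. Xu, "Bypassing the monster: A faster and simpler optimal algorithm for contextual bandits under realizability," *Math. Oper. Res.*, 2022.

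[8] D. Martínez-Rubio, V. Kanade, and P. Rebeschini, "Decentralized cooperative stochastic bandits," NeurIPS, 2019.

[9] H. Qiu, M. Zhang, and N. Cesa-Bianchi, "Near-optimal regret for distributed adversarial bandits: A black-box approach," arXiv:2602.06404, 2026.

[10] S. Amani, T. Lattimore, A. György, and L. F. Yang, "Distributed contextual linear bandits with minimax optimal communication cost," arXiv:2205.13170, 2022.

[11] E. Boursier and V. Perchet, "SIC-MMAB: Synchronisation involves communication in multiplayer multi-armed bandits," NeurIPS, 2019.

[12] D. Kovalev, E. Gasanov, P. Richtárik, and A. Gasnikov, "Lower bounds and optimal algorithms for smooth and strongly convex decentralized optimization over time-varying networks," arXiv:2106.04469, 2021.

[13] D. Metelev, A. Rogozin, D. Kovalev, and A. Gasnikov, "Is consensus acceleration possible in decentralized optimization over slowly time-varying networks?" arXiv:2301.11817, 2023.

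[14] A. Olshevsky and J. N. Tsitsiklis, "A lower bound for distributed averaging algorithms," arXiv:1003.5941, 2010.

[15] C. Dutta, G. Pandurangan, R. Rajaraman, Z. Sun, and E. Viola, "On the complexity of information spreading in dynamic networks," SODA, 2013.

[16] B. Haeupler and F. Kuhn, "Lower bounds on information dissemination in dynamic networks," arXiv:1208.6051, 2012.

[17] Y. Zhang, J. Duchi, M. I. Jordan, and M. J. Wainwright, "Information-theoretic lower bounds for distributed statistical estimation with communication constraints," NeurIPS, 2013.

[18] J. Batson, D. A. Spielman, and N. Srivastava, "Twice-Ramanujan sparsifiers," *SIAM J. Comput.*, 2012.

[19] M. Zhu and S. Martínez, "Discrete-time dynamic average consensus," *Automatica*, 2010.

[20] D. Calandriello, L. Carratino, A. Lazaric, M. Valko, and L. Rosasco, "Scaling Gaussian process optimization by evaluating a few unique candidates multiple times," ICML, 2022.

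[21] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006.
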